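# Relative to an Oracle, Efficient Randomized Learning Yields No Circuit Lower Bound for BPEXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortnow and Klivans proved that a polynomial-time randomized learning algorithm for a circuit class $C$ implies $\mathsf{BPEXP}\not\subseteq C$. Their theorem for deterministic learners was later strengthened by a direct diagonalization that works relative to every oracle. We show that the randomized theorem has no such proof. We construct an oracle relative to which all circuits are exactly learnable in zero-error polynomial time, yet every language in $\mathsf{BPE}$, and even in $\mathsf{QMAE}\cap\mathsf{coQMAE}$, has linear-size circuits. The same oracle shows that the later theorems deriving lower bounds from nontrivial learners, from quantum learners and (for $\mathsf{ZPEXP}$) from natural proofs do not relativize.

We also determine how much randomness it takes to lose the lower bound. A polynomial-time exact learner that uses $s^\gamma$ random bits on concepts of length $s$ yields a lower bound of $\Omega(n^{1/\gamma}/\log n)$ for $\mathsf E$ relative to every oracle. Relative to some oracle this is optimal up to the logarithm, even for $\mathsf{BQE}$. Finally, for probabilistic oracles and learners that make randomized predictions, we extend the barrier to promise problems and to advice.

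## 1 Introduction

An algorithm that learns a class of circuits has found structure in that class. It is natural to ask when this structure can be turned into an explicit function outside the class. Fortnow and Klivans [1] gave the first general answer. They showed that deterministic exact learning of $C$ implies $\mathsf{EXP}^{\mathsf{NP}}\not\subseteq C$, and that randomized exact learning or PAC learning implies $\mathsf{BPEXP}\not\subseteq C$. Both proofs use collapse theorems and the self-reducibility of the Permanent.

The two results have developed differently. For deterministic learners, Harkins and Hitchcock [2] removed the $\mathsf{NP}$ oracle. Klivans, Kothari and Oliveira [3] then placed the hard function in $\mathsf{DTIME}(n^{\omega(1)})$. Their proof runs the learner and contradicts each of its hypotheses. It uses nothing about how the concepts are computed, so it holds for circuits with arbitrary oracle gates.

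For randomized learners, Volkovich [4] obtained a hard function in $\mathsf{BPTIME}(n^{\omega(1)})$ with one bit of advice. Oliveira and Santhanam [5] showed that learning in time $2^n/n^{\omega(1)}$ already gives a lower bound for $\mathsf{BPE}$. They also showed that $\mathsf P$-natural proofs against subexponential size give one for $\mathsf{ZPEXP}$ (see also [6]). Arunachalam, Grilo, Gur, Oliveira and Sundaram [7] extended the connection to quantum learners and $\mathsf{BQE}$. See [8] for a survey. All of these proofs remain indirect, and pass through a complete problem with algebraic structure.

Can the randomized theorem be improved in the way the deterministic one was, so that it applies to concepts of any kind?

### 1.1 Limits on Reducing Circuit Lower Bounds to Learning

We show that it cannot, even if the learner never errs and the hard function may be computed in quantum exponential time. Below, an $A$-circuit is a circuit with gates for the oracle $A$, and $\mathsf{QMAE}$ is the analog of $\mathsf{QMA}$ with time bound $2^{O(n)}$.

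**Theorem 1.** *There is an oracle $A$ relative to which the following hold.*

1. *$A$-circuits are exactly learnable from equivalence queries alone by a zero-error polynomial-time algorithm. They are also agnostically PAC learnable in polynomial time under every distribution.*
2. *For some $\delta>0$ there is a $\mathsf P^A$-natural property useful against $A$-circuits of size $\delta 2^n/n$.*
3. *Every language in $\mathsf{QMAE}^A\cap\mathsf{coQMAE}^A$, and hence every language in $\mathsf{BPE}^A$ or $\mathsf{BQE}^A$, has $A$-circuits of size $O(n)$.*

By padding, $\mathsf{BPEXP}^A\subseteq\mathsf P^A/\mathsf{poly}$. Taking $C$ to be the polynomial-size $A$-circuits gives the following.

**Corollary 1.** *None of these implications relativizes:*

- *randomized exact learning or PAC learning of $C$ implies $\mathsf{BPEXP}\not\subseteq C$ [1, Theorems 2 and 4];*
- *nontrivial randomized learning of $C$ implies $\mathsf{BPE}\not\subseteq C$ [5];*
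- *nontrivial quantum learning of $C$ implies $\mathsf{BQE}\not\subseteq C$ [7];*
- *$\mathsf P$-natural proofs against subexponential-size circuits imply $\mathsf{ZPEXP}\not\subseteq\mathsf{P/poly}$ [5; 6].*

So deterministic learners give lower bounds in every relativized world, and randomized learners do not. The next theorem describes the range between them.

**Theorem 2.** *Fix a rational $0<\gamma\le1$. Consider polynomial-time exact learners for $A$-circuits that use at most $\lceil s^\gamma\rceil$ random bits on targets of description length $s$, for all large $s$.*

1. *For every oracle $A$, such a learner implies that some language in $\mathsf E^A$ requires $A$-circuits of size $\Omega(n^{1/\gamma}/\log n)$.*
2. *For some oracle $A$, such a learner exists and every language in $\mathsf{QMAE}^A\cap\mathsf{coQMAE}^A$ has $A$-circuits of size $O(n^{1/\gamma})$.*

The first part is a simple extension of [3], in which one tries every random string. The second part says that no relativizing argument does better by more than a logarithmic factor. In particular, $s^{o(1)}$ random bits always give a superpolynomial lower bound, while $s^\gamma$ bits need not give one for any $\gamma>0$.

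Theorem 1 concerns languages, so it does not address Volkovich's result, which uses advice. We treat advice in a weaker model. A *probabilistic oracle* answers each query with a fresh coin whose bias depends on the query. It models a randomized subroutine whose coins cannot be fixed by the caller.

**Theorem 3.** *There are an oracle $B$ and a probabilistic oracle $\alpha$ with the following properties. With access to $\alpha$, a polynomial-time randomized predictor learns $B$-circuits of description length $s$ online with $O(s^2)$ expected mistakes. Every promise problem solvable with bounded error in quantum time $2^{O(n)}$ with access to $B$ and $\alpha$, even with $O(n)$ bits of advice, has $B$-circuits of size $O(n)$.*

Many oracles are known that give small circuits to exponential-time classes, including $\mathsf{EXP}^{\mathsf{NP}}$ [9], $\mathsf{MA}_{\mathsf{EXP}}$ [10] and $\mathsf{PEXP}$ [11]. For $\mathsf{BPEXP}$ there are algebraic oracles as well [12; 13]. These constructions rely on placing truth tables where the machines cannot find them, and they supply no learner.

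In the other direction, Heller's oracle [14] has $\mathsf{BPP}=\mathsf{EXP}^{\mathsf{NP}}$, so learning is easy there and $\mathsf{EXP}^{\mathsf{NP}}$ has small circuits. But whenever $\mathsf{NP}\subseteq\mathsf{BPP}$, Kannan's theorem [15] puts a hard function in $\mathsf{BPEXP}$. Ren and Santhanam [16] construct worlds in which circuit minimization is easy, in order to separate it from related problems. To our knowledge, no earlier oracle combines efficient learning of all circuits with small circuits for $\mathsf{BPEXP}$.

### 1.2 Our Approach.

Our oracle hides nothing. For each length $s$ it has a table of cells, indexed by the learner's random string. Most cells hold a short list of functions that includes every concept of length $s$. The remaining cells are blank. The learner picks a cell and runs the Halving algorithm [17] on its list.

A machine can also pick a cell and diagonalize against its list. But different cells may lead to different functions, and to define a language the machine must give the same answers on most runs. Following Blum and Impagliazzo [18], we either make the machine violate its promise or exploit the fact that it never does. In the second case its answer has low block sensitivity, and a variant of Nisan's certificate argument [19] fixes the answer by making a few cells blank. Sensitivity has been used against pseudodeterministic algorithms before [20].

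The main difficulty is that the tables depend on one another. Long concepts can read the lower tables, so changing one low cell may force us to rewrite nearly every higher cell. The higher tables also reveal the lower ones in full.

We therefore eliminate the tables one at a time, from the top down. The key observation is that a single table can serve many versions of the lower tables at once, because a union of short lists is still short. This lets block sensitivity pass from each level to the one below *with no loss*. In the end the machine's answers on inputs of length $n$ depend only on the levels below $O(n)$, and we add its truth table to the lists at the next level.

For Theorem 3 there is no promise to exploit, so we use a fixed-point theorem instead.

### 1.3 Outline.

Section 2 gives definitions and a lemma on block sensitivity. Section 3 constructs the oracle, proving Theorem 1 and the second part of Theorem 2. Section 4 proves the first part of Theorem 2, and Section 5 proves Theorem 3.

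## 2 Preliminaries

A learner is given the number of variables $n$ and a bound $s\ge n$ on the description length of the target. In the exact model it may ask for the target's value at a point (a membership query). It may also propose a hypothesis (an equivalence query), and a teacher returns a counterexample if the hypothesis is wrong. A *zero-error* learner either identifies the target or declares failure, and it declares failure with probability at most $1/3$.

An *agnostic* PAC learner receives independent labeled examples from an arbitrary distribution. With probability $1-\delta$ it must output a hypothesis whose error is within $\epsilon$ of that of the best concept. Relative to an oracle $A$, the learner may query $A$, and both concepts and hypotheses are $A$-circuits.

A $\mathsf P^A$-*natural property* [21] useful against a class is a set of truth tables that is decidable in $\mathsf P^A$, contains at least half of all truth tables of each large length, and contains no function of the class at those lengths.

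### 2.1 Circuits and exponential-time machines

The *size* of a circuit is its number of wires, counting one for each input. Its *length* is the number of bits in its description. We use a standard encoding in which a circuit of size $S$ has length between $S$ and $O(S\log S)$. Thus a circuit of length at most $s$ makes only oracle queries of length at most $s$. By convention, a circuit on $n$ inputs outputs $0$ on strings of other lengths, and a malformed description computes the zero function.

A *machine* $M$ is a pair $(V_0,V_1)$ of uniform quantum oracle verifiers, clocked to run in time $2^{c(n+1)}$ for some integer $c\ge1$. There are countably many machines. We say that $M$ *answers* $b$ on $x$ if $V_b$ accepts some witness with probability at least $2/3$, and $V_{1-b}$ accepts every witness with probability at most $1/3$. A language is in $\mathsf{QMAE}^A\cap\mathsf{coQMAE}^A$ if some machine with oracle $A$ answers correctly on every input. A reader interested only in $\mathsf{BPE}$ may think of $M$ as a randomized algorithm.

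### 2.2 Block sensitivity

Consider a quantum algorithm that makes $T$ queries to an oracle $A$ from a fixed initial state. The *weight* $w(D)$ of a set of strings $D$ is the sum, over the queries, of the probability that measuring the query register gives a string in $D$. Weights of disjoint sets sum to at most $T$.

**Fact 1** (Hybrid argument [22]). *Changing $A$ only on $D$ changes the acceptance probability by at most $4\sqrt{T\,w(D)}$.*

Let $f$ be a Boolean function defined on a subset of a product of finite alphabets. A set of coordinates is *sensitive* for a point $t$ if it is exactly the set on which $t$ differs from some $t'$ in the domain with $f(t')\ne f(t)$. The *block sensitivity* of $f$ is the largest number of pairwise disjoint sets that are sensitive for a single point.

The next lemma adapts the certificate arguments of [18; 19]. We need it in this form because all-blank certificates never conflict with each other.

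**Lemma 1.** *Let $R$ be a finite set, let $Z\subseteq R$, and let $\Sigma$ be a finite alphabet with a blank symbol. Let $V(b)$ be the set of $t\in\Sigma^R$ that are blank on $Z$ and have at most $b$ blank entries in all. Suppose $f:V(b)\to\{0,1\}$ has block sensitivity at most $\beta$, for an integer $\beta\ge1$. Then there is $W\subseteq R$ with $|W|\le2\beta^4$ such that $f$ is constant on the members of $V(b/3)$ that are blank on $W$.*

**Proof:** A *hybrid* of $t$ and $t'$ takes each entry from one of the two. A hybrid of members of $V(b_1)$ and $V(b_2)$ lies in $V(b_1+b_2)$.

For $t\in V(b/3)$, choose a maximal family of disjoint sensitive sets, each of size at most $\beta$. Let $S(t)$ be its union, so $|S(t)|\le\beta^2$.

*Step 1: if $t'\in V(2b/3)$ agrees with $t$ on $S(t)$, then $f(t')=f(t)$.* Suppose not. All hybrids of $t$ and $t'$ lie in $V(b)$. Among those with value different from $f(t)$, let $v$ be one that differs from $t$ on a minimal set $D$. Restoring any single entry of $D$ to its value in $t$ changes the value of $f$. So $v$ has $|D|$ disjoint sensitive sets, and $|D|\le\beta$. But $D$ is sensitive for $t$ and disjoint from $S(t)$, contrary to maximality.

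*Step 2: if $t,t'\in V(b/3)$ and $f(t)\ne f(t')$, then $t$ and $t'$ differ somewhere on $S(t)\cap S(t')$.* Otherwise, consider the hybrid equal to $t$ on $S(t)$ and to $t'$ elsewhere. It lies in $V(2b/3)$ and also agrees with $t'$ on $S(t')$. By Step 1 it would have both values.

*Step 3: constructing $W$.* Let $W_0=\emptyset$. For $j=1,\dots,\beta^2+1$, look for $t_j\in V(b/3)$ that is blank on $W_{j-1}$ and has $f(t_j)=1$. If there is none, $W=W_{j-1}$ works. Otherwise set $W_j=W_{j-1}\cup S(t_j)$.

If every round succeeds, let $W$ be the last set. Suppose $t\in V(b/3)$ is blank on $W$ and $f(t)=0$. By Step 2, for each $j$ there is $r_j\in S(t)\cap S(t_j)$ at which $t$ and $t_j$ differ. Since $t$ is blank at $r_j$, the entry of $t_j$ is not, and so $r_j\in W_j\setminus W_{j-1}$. This gives $\beta^2+1$ distinct elements of $S(t)$, a contradiction.

In all cases $|W|\le\beta^2(\beta^2+1)\le2\beta^4$. $\square$

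## 3 Exact Learning Algorithms Without Lower Bounds

Fix a rational $0<\gamma\le1$, and write
$$\rho(s)=\lceil s^\gamma\rceil,\qquad q_s=2^{\rho(s)/8}.$$
The goal of this section is the following theorem.

**Theorem 4.** *There is an oracle $A$ such that:*

1. *For all large $s$, $A$-circuits of length at most $s$ are exactly learnable in time $\mathrm{poly}(s)$ by a zero-error algorithm. It uses $\rho(s)$ random bits and at most $2s+1$ equivalence queries, and fails with probability at most $2^{-\rho(s)/2}$.*
2. *These circuits are agnostically PAC learnable in time $\mathrm{poly}(s,1/\epsilon,\log(1/\delta))$.*
3. *Every language in $\mathsf{QMAE}^A\cap\mathsf{coQMAE}^A$ has circuits of size $O(n^{1/\gamma})$ that consist of a single $A$-gate.*

### 3.1 The form of the oracle

Let $F_s$ be the set of Boolean functions on strings of length at most $s$. *Level* $s\ge1$ has one *cell* for each *seed* $r\in R_s=\{0,1\}^{\rho(s)}$, so it has $q_s^8$ cells. A cell holds a subset of $F_s$ with at most $4^s$ elements, called its *list*. The cell is *blank* if its list is empty.

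A *table* assigns a list to every cell of one level. A *world* has a table at every level. A *prefix of height $s$* has tables at levels $1,\dots,s-1$.

A world defines an oracle $A$. A string $1^s0rw$ with $r\in R_s$ asks one of the following questions, encoded by $w$, about the list in cell $r$ of level $s$. Here $H$ denotes a sequence of labeled examples, and lists are ordered lexicographically.

- **Blank:** Is the list empty?
- **Evaluate $(j,x)$:** What is the value at $x$ of the function with index $j\in\{0,1\}^{2s}$?
- **Vote $(H,x)$:** What is the majority value at $x$ among the functions consistent with $H$?
- **Fit $(H,k)$:** What is bit $k$ of the index of the first function with the fewest errors on $H$?

Tied votes, undefined answers and all other strings get the answer $0$. The argument $x$ is written verbatim at the end of $w$. Thus every function in a level-$s$ list is computed, on each input length, by one $A$-gate with $O(s)$ wires.

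Each oracle answer depends on at most one cell, and questions about level $s$ have length greater than $s$. So a prefix $a$ of height $s$ determines the set $C(a)\subseteq F_s$ of functions computed by $A$-circuits of length at most $s$. We have $1\le|C(a)|\le2^{s+1}$.

### 3.2 Rules

We restrict the possible worlds in stages. A *rule of rank $i\ge0$* consists of a prefix of some height $h$, called its *stem*, together with sets $Z(a)\subseteq R_s$ and $G(a)\subseteq F_s$ for every prefix $a$ of height $s\ge h$. For all such $s$ and $a$ we require
$$|Z(a)|\le i\,q_s,\qquad C(a)\subseteq G(a),\qquad |G(a)|\le2^{s+1}+i,\tag{1}$$
$$(i+1)3^{i+1}\le q_s^2,\qquad q_s(2^{s+1}+i)\le4^s.\tag{2}$$
For each fixed $i$, condition (2) holds once $h$ is large enough.

A table at level $s\ge h$ is *legal over* a prefix $a$ of height $s$ if:

- every cell is either blank or has a list containing all of $G(a)$;
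- every cell in $Z(a)$ is blank;
- at most $3^{-i}q_s^4$ cells are blank.

It is *strictly legal* if, in addition, at most $3^{-i-1}q_s^4$ cells are blank. A prefix or world is *legal* if it extends the stem and each later table is legal over the tables below it.

**Lemma 2.** *Let $a_1,\dots,a_k$ be prefixes of height $s\ge h$, where $1\le k\le q_s$. Let $W_1,\dots,W_k\subseteq R_s$ each have size at most $q_s$. Then there is a single table that is strictly legal over every $a_j$ and blank on every $W_j$.*

**Proof:** Make the cells in $\bigcup_j(Z(a_j)\cup W_j)$ blank. By (1) and (2) there are at most $(i+1)q_s^2\le3^{-i-1}q_s^4$ of them. Give every other cell the list $\bigcup_jG(a_j)$. This list is nonempty and has at most $q_s(2^{s+1}+i)\le4^s$ elements. $\square$

In particular, every legal prefix extends to a legal world.

### 3.3 Eliminating the upper levels

**Lemma 3.** *Fix a rule with stem of height $h$. Suppose $M$ runs in time $T$ on input $x$ and has an answer on $x$ in every legal world. Let $\beta=144T^2$, and let $m\ge h$ satisfy $q_m\ge2\beta^4$.*

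*Then one can assign to every legal prefix $a$ of height $s\ge m$ a bit $f_x(a)$ and a set $W_x(a)\subseteq R_s$ of size at most $2\beta^4$, with the following property. Take any legal world extending $a$. If each of its tables at a level $\ge s$ is strictly legal over the prefix $a'$ below it and blank on $W_x(a')$, then $M$ answers $f_x(a)$ on $x$ in that world.*

**Proof:** We define $f_x$ and $W_x$ by downward induction on $s$, maintaining two properties.

(a) $f_x(at)=f_x(a)$ for every table $t$ that is strictly legal over $a$ and blank on $W_x(a)$.

(b) On the legal prefixes of height $s$, with cells as coordinates, $f_x$ has block sensitivity at most $\beta$.

*The top levels.* Let $s\ge\max(m,T)$. A prefix $a$ of height $s$ determines the answer to every query $M$ can make on $x$. If $a$ is legal, it extends to a legal world, so $M$ has an answer. Let $f_x(a)$ be that answer and let $W_x(a)=\emptyset$. Property (a) is immediate.

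For (b) we argue as in [23]. Let $b=f_x(a)$, and fix a witness that $V_b$ accepts with probability at least $2/3$. If $f_x(a')\ne b$, then under $a'$ this witness is accepted with probability at most $1/3$. By Fact 1, the questions about cells where $a$ and $a'$ differ have weight at least $1/(144T)$. Disjoint sets of cells correspond to disjoint sets of questions, and the total weight is at most $T$. Hence there are at most $144T^2$ disjoint sensitive sets.

*From height $s+1$ to height $s\ge m$.* Fix a legal prefix $a$ of height $s$. The tables legal over $a$ form a set $V(3^{-i}q_s^4)$ as in Lemma 1. Here $Z=Z(a)$, and the alphabet consists of the empty list and the lists containing $G(a)$. By (b) at height $s+1$, the function $t\mapsto f_x(at)$ has block sensitivity at most $\beta$ on this set.

Let $W_x(a)$ be the set given by Lemma 1. Define $f_x(a)$ to be the common value of $f_x(at)$ over the strictly legal tables $t$ that are blank on $W_x(a)$. Such tables exist by Lemma 2. This gives (a).

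Suppose (b) fails at height $s$. Then there are legal prefixes $a_0,a_1,\dots,a_{\beta+1}$ such that $f_x(a_j)\ne f_x(a_0)$ for $j\ge1$, and the sets $D_j$ of cells where $a_j$ differs from $a_0$ are pairwise disjoint. Since $\beta+2\le2\beta^4\le q_s$, Lemma 2 gives one table $t$ that is strictly legal over every $a_j$ and blank on every $W_x(a_j)$.

The prefixes $a_jt$ are legal, and $f_x(a_jt)=f_x(a_j)$ by (a). They all end in the same table, so $a_jt$ differs from $a_0t$ exactly on $D_j$. This contradicts (b) at height $s+1$, and the induction is complete.

The lemma follows by applying (a) along the given world until the height is at least $\max(m,T)$. $\square$

### 3.4 The construction

**Lemma 4.** *Let $\Gamma$ be a rule of rank $i$ and let $M$ be a machine. There is a rule $\Gamma'$ of rank $i+1$ such that every $\Gamma'$-legal world is $\Gamma$-legal and satisfies one of the following:*

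- *$M$ has no answer on some input;*
- *the language decided by $M$ has circuits of size $O(n^{1/\gamma})$ consisting of one oracle gate.*

**Proof:** Suppose first that $M$ has no answer on some input $x$ in some $\Gamma$-legal world. Keep the sets $Z$ and $G$. As the new stem, take a prefix of that world that contains the old stem, determines all queries $M$ can make on $x$, and is high enough for (2) to hold with rank $i+1$. The resulting rule has the first property.

Now suppose that $M$ has an answer on every input in every $\Gamma$-legal world. Let $2^{c(n+1)}$ be its time bound, and put $\beta_x=144\cdot2^{2c(|x|+1)}$. Call $x$ *short for level $s$* if
$$8(8c+31)(|x|+1)\le\rho(s).$$
Such a string has length at most $s$ and is short for all higher levels. Note that $2\cdot144^4<2^{30}$. So if $n$ is the greatest length of a string short for $s$, then
$$\sum_{x\text{ short for }s}2\beta_x^4\;\le\;2^{n+1}\cdot2^{30}\cdot2^{8c(n+1)}\;\le\;2^{(8c+31)(n+1)}\;\le\;q_s.\tag{3}$$
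We may therefore apply Lemma 3 to each $x$, taking $m$ to be the first level $\ge h$ for which $x$ is short.

Let $a$ be a $\Gamma$-legal prefix of height $s$. Define $g_a\in F_s$ by $g_a(x)=f_x(a)$ if $x$ is short for $s$, and $g_a(x)=0$ otherwise. Set
$$Z'(a)=Z(a)\cup\bigcup_{x\text{ short for }s}W_x(a),\qquad G'(a)=G(a)\cup\{g_a\}.$$
For all other prefixes leave $Z$ and $G$ unchanged. By (3), condition (1) holds with rank $i+1$. As the new stem take any $\Gamma$-legal prefix whose height $h'$ is large enough for (2) to hold with rank $i+1$. This defines $\Gamma'$.

Consider a $\Gamma'$-legal world. Its tables from level $h'$ on are strictly legal for $\Gamma$, so the world is $\Gamma$-legal. Given $n$, let $s$ be the first level $\ge h'$ for which strings of length $n$ are short. Then $s=O(n^{1/\gamma})$. Let $a$ be the world's prefix of height $s$.

By the definition of $Z'$, the world meets the hypothesis of Lemma 3 for every $x$ of length $n$. Hence $M$ answers $g_a(x)$ on each such $x$. Some cell of level $s$ is not blank, and its list contains $g_a$. An Evaluate question for that cell, with the index of $g_a$ hardwired, is the required circuit. $\square$

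**Proof of Theorem 4:** Let $\Gamma_0$ be a rule of rank $0$ with $Z(a)=\emptyset$, $G(a)=C(a)$, and any stem whose height $h_0$ is large enough for (2). Enumerate the machines, and obtain $\Gamma_{i+1}$ from $\Gamma_i$ by applying Lemma 4 to the $i$-th machine.

The sets of legal worlds are nonempty, nested and closed in a product of finite sets. By compactness, some world is legal for every $\Gamma_i$. Let $A$ be its oracle. Part 3 follows from Lemma 4.

Since the world is $\Gamma_0$-legal, at each level $s\ge h_0$ at most a $q_s^{-4}=2^{-\rho(s)/2}$ fraction of the cells are blank. Every other cell lists all concepts of length at most $s$.

*Algorithm for exactly learning a target of length at most $s$:*

1. Choose $r\in R_s$ at random. If cell $r$ of level $s$ is blank, declare failure.
2. Let $H$ be the labeled counterexamples received so far. Propose the one-gate circuit $x\mapsto\text{Vote}(H,x)$ for this cell.
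3. If a counterexample is returned, add it to $H$ and go to step 2.

Each counterexample eliminates at least half of the listed functions consistent with $H$, and it never eliminates the target. The list has at most $4^s$ members, so there are at most $2s$ counterexamples, however the teacher chooses them. This proves part 1.

For part 2 we may assume $s\ge h_0$. Draw $O(\log(1/\delta))$ seeds to find a cell that is not blank. Then draw $O((s+\log(1/\delta))/\epsilon^2)$ examples, and use Fit to find the listed function with least empirical error. Output it as an Evaluate gate. By Hoeffding's inequality and a union bound over the list, with probability $1-\delta$ its error is within $\epsilon$ of the best in the list. The list includes every concept, which proves part 2. $\square$

This establishes the second part of Theorem 2.

**Proof of Theorem 1:** Take $\gamma=1$ in Theorem 4. It remains to give the natural property.

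Given a truth table $y$ of length $2^n$, let $s=2^n/4$ and let $r$ be the first $s$ bits of $y$. Accept if cell $r$ of level $s$ is not blank and no function in its list agrees with $y$ on all $n$-bit inputs. The questions Blank, Fit and Evaluate decide this in time $2^{O(n)}$.

For large $n$, every function with a circuit of length at most $s$ is rejected. This includes all circuits of size $\delta2^n/n$, for a suitable $\delta>0$. At most a $2^{-s/2}$ fraction of truth tables lead to a blank cell. At most $2^s4^s$ of the $2^{4s}$ truth tables appear in any list of level $s$. So the property has density at least $1-2^{-s/2}-2^{-s}$. $\square$

In this world $\mathsf E^{\mathsf{NP}}$ does contain a function of circuit complexity $\Omega(2^n/n)$, namely the first accepted truth table of each length. Thus an $\mathsf{NP}$ oracle, which is unnecessary for deterministic learners, here does something that randomness and quantum computation cannot.

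## 4 Lower Bounds from Learners with Few Random Bits

We now show that the exponent $1/\gamma$ in Theorem 4 is the right one. The proof applies the diagonalization of Klivans, Kothari and Oliveira [3] to all random strings at once.

**Theorem 5.** *Let $A$ be any oracle. Suppose that for all large $s$, $A$-circuits of length at most $s$ are exactly learnable from membership and equivalence queries in time $\mathrm{poly}(s)$, using $\lceil s^\gamma\rceil$ random bits and with positive success probability for every target and teacher. Then some language in $\mathsf E^A$ requires $A$-circuits of size $\Omega(n^{1/\gamma}/\log n)$ for all large $n$.*

**Proof:** Let $s=\lfloor(n/2)^{1/\gamma}\rfloor$. It suffices to construct in time $2^{O(n)}$ a function $f$ on $n$ bits with no circuit of length at most $s$. If $s<n$ any function will do, so assume $s\ge n$.

Start with $f$ undefined everywhere. Run the learner, within its time bound, on each of its at most $2^{n/2+1}$ random strings in turn. Keep the same partial function $f$ throughout.

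- On a membership query $x$, return $f(x)$, first setting it to $0$ if it is undefined.
- When a hypothesis $g$ is proposed or output for the first time, take the first point $z_g$ where $f$ is undefined and set $f(z_g)=1-g(z_g)$. Answer every equivalence query for $g$, in every run, with $z_g$.

At most $2^{n/2+1}\mathrm{poly}(n)<2^n$ points are defined, so an undefined point is always available. At the end, set $f$ to $0$ on the remaining points.

The map $g\mapsto z_g$ extends to a valid teacher for $f$ that does not depend on the learner's random string. Against this teacher the learner fails on every random string. Hence $f$ has no circuit of length at most $s$. $\square$

This completes the proof of Theorem 2. A learner that uses $s^{o(1)}$ random bits meets the hypothesis for every $\gamma$. Since $\mathsf E^A$ has a complete language under linear-time reductions, such a learner implies $\mathsf E^A\not\subseteq\mathsf P^A/\mathsf{poly}$.

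## 5 Promise Problems and Advice

Lemma 4 discards a machine as soon as it has no answer on one input. That step is not available for promise problems or for machines with advice. In this section we handle both, at the price of a probabilistic oracle.

Formally, a probabilistic oracle is a map $\alpha:\{0,1\}^*\to[0,1]$. Each classical query $w$ returns an independent bit with mean $\alpha(w)$. The model is close to the inherently probabilistic circuits of [7].

In online learning, the learner is shown a point, predicts its label, and is then told the true label. The usual online-to-batch conversion turns a polynomial bound on expected mistakes into a PAC learner. Here the resulting hypotheses are randomized and call $\alpha$.

Obtaining a probabilistic oracle as a fixed point is an idea from the theory of reflective oracles [24; 25]. We combine it with hidden truth tables, as in [9], and with the Weighted Majority algorithm [26]. What makes the combination work is that a vector of $2^n$ probabilities has only $2^n+1$ roundings at a common threshold. The learner can therefore afford to prepare for all of them.

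**Proof of Theorem 3:** Let $U$ be a universal quantum oracle machine that, on input $z=1^i01^k0x$, simulates the $i$-th machine on $x$ for at most $2^{|z|}$ steps. We will give $B$-circuits of size $O(n)$ that agree with $U$ whenever its acceptance probability is at least $2/3$ or at most $1/3$. Every promise problem in the theorem reduces to this one with a linear increase in length, treating any advice as part of the input.

*Rows.* An *$n$-th row* is a pair $(u,y)$, where $u\in\{0,1\}^{21n}$ and $y:\{0,1\}^n\to\{0,1\}$. It sets $B(uz)=y(z)$ for $|z|=n$. A sequence $a$ of rows numbered $1,\dots,n-1$ defines an oracle $B_a$, which is $0$ on all other strings.

Let $I$ be the countable set of pairs $(a,z)$ in which $|z|\ge1$ and $a$ has $|z|-1$ rows. A point $p\in[0,1]^I$ defines a random sequence of rows as follows. Given the first $n-1$ rows $a$, choose $u$ uniformly, choose $\theta$ uniformly from $[0.4,0.6]$, and let
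$$y(z)=1\iff p(a,z)>\theta .$$
The values of $\theta$ that produce a given $y$ form an interval whose length is continuous in $p$. So the probability of each finite sequence of rows is continuous in $p$.

*The predictor.* For each $s$, define a random function $g$ as follows. Draw a sequence $a$ of $\lfloor s/22\rfloor$ rows as above, and draw a uniform description $c$ of length at most $s$. Let $g$ be the function that $c$ computes with oracle $B_a$. Later rows are out of reach of such a circuit.

For a sequence $H$ of labeled examples, let $e_H(g)$ be the number of errors $g$ makes on $H$. Define
$$\alpha_p(1^s,H,x)=\frac{\mathbb E\,[\,2^{-e_H(g)}\,g(x)\,]}{\mathbb E\,[\,2^{-e_H(g)}\,]},$$
and let $\alpha_p$ be $0$ on other queries. The denominator is at least $2^{-|H|}$, so each value of $\alpha_p$ is continuous in $p$.

*The fixed point.* Let $\Phi(p)(a,z)$ be the probability that $U$ accepts $z$ with oracles $B_a$ and $\alpha_p$. This is a polynomial in finitely many values of $\alpha_p$. Thus $\Phi$ is a continuous map from $[0,1]^I$ to itself in the product topology. By the Schauder–Tychonoff theorem, every such map has a fixed point. Fix one, call it $p$, and let $\alpha=\alpha_p$.

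*Choosing $B$.* Suppose the first $n-1$ rows $a_n$ have been chosen. As $\theta$ varies, at most $2^n+1$ functions $y$ arise. Let $y_n$ be the most likely one, which has probability at least $4^{-n}$.

Now run $U$ with oracles $B_{a_n}$ and $\alpha$ on all inputs of length at most $n$. These runs make at most $2\cdot4^n$ queries in total. So for some $u_n\in\{0,1\}^{21n}$, the strings $u_nz$ with $|z|=n$ have total weight at most $2^{1-19n}$. Take $(u_n,y_n)$ as the $n$-th row.

Calls to $\alpha$ can be simulated by operations that do not depend on $B$, so Fact 1 applies. Adding the row changes the acceptance probability of each of these runs by at most
$$4\sqrt{2^n\cdot2^{1-19n}}<6\cdot2^{-9n}.$$
Let $B$ be the oracle defined by all the rows.

*The circuits.* Let $|z|=n$. Since $p$ is a fixed point, $U$ accepts $z$ with probability exactly $p(a_n,z)$ under $B_{a_n}$. The rows from $n$ on change this probability by less than $\sum_{k\ge1}6\cdot2^{-9k}<0.02$.

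If $U$ accepts $z$ under $B$ with probability at least $2/3$, then $p(a_n,z)>0.6$ and $y_n(z)=1$. If it accepts with probability at most $1/3$, then $p(a_n,z)<0.4$ and $y_n(z)=0$. So $z\mapsto B(u_nz)$ is the required circuit.

*The mistake bound.* With history $H$, the learner predicts the label of $x$ by one call to $\alpha(1^s,H,x)$. Let the target be a $B$-circuit of length at most $s$. The random function $g$ equals the target with probability at least
$$\pi=2^{-s-1}\prod_{n\le s/22}2^{-21n}4^{-n}\;\ge\;2^{-s^2-s-1}.$$

Let $\mu_t$ be the probability of a mistake in round $t$, given the history and the current point. The quantity $\mathbb E[2^{-e_H(g)}]$ starts at $1$, is multiplied by $1-\mu_t/2$ in round $t$, and never falls below $\pi$. Therefore $\sum_t\mu_t\le2\ln(1/\pi)=O(s^2)$ for every sequence of points. $\square$

**Conclusions and Open Problems.** The lower bounds that follow from deterministic exact learning are consequences of learnability alone. Those that follow from randomized learning also need a nonrelativizing property of computation, such as the one the Permanent supplies in [1]. Without such a property, trying all of the learner's random strings is essentially the best method available.

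Our results are relativization barriers, and they do not limit arguments that use arithmetization. We also do not know whether Theorem 3 holds with an ordinary oracle in place of $\alpha$, even for one bit of advice. Finally, it would be interesting to know whether $\mathsf{NEXP}$ can have polynomial-size circuits in a world satisfying Theorem 1.

## References

1. Fortnow, L., Klivans, A.: Efficient learning algorithms yield circuit lower bounds. Journal of Computer and System Sciences **75** (2009) 27–36. Theorem numbers refer to the COLT 2006 version.
2. Harkins, R., Hitchcock, J.: Exact learning algorithms, betting games, and circuit lower bounds. ACM Transactions on Computation Theory **5** (2013)
3. Klivans, A., Kothari, P., Oliveira, I.C.: Constructing hard functions using learning algorithms. In: Conference on Computational Complexity. (2013) ECCC TR13-129
4. Volkovich, I.: On learning, lower bounds and (un)keeping promises. In: ICALP. (2014) ECCC TR14-058
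5. Oliveira, I.C., Santhanam, R.: Conspiracies between learning algorithms, circuit lower bounds and pseudorandomness. In: Computational Complexity Conference. (2017) arXiv:1611.01190
6. Impagliazzo, R., Kabanets, V., Volkovich, I.: The power of natural properties as oracles. In: Computational Complexity Conference. (2018) ECCC TR17-023
7. Arunachalam, S., Grilo, A.B., Gur, T., Oliveira, I.C., Sundaram, A.: Quantum learning algorithms imply circuit lower bounds. In: FOCS. (2021) arXiv:2012.01920
8. Goldberg, H., Nanashima, M., Oliveira, I.C.: Learning, compression, and meta-complexity. arXiv:2610.16535 (2026)
9. Wilson, C.: Relativized circuit complexity. Journal of Computer and System Sciences **31** (1985) 169–181
10. Buhrman, H., Fortnow, L., Thierauf, T.: Nonrelativizing separations. In: Conference on Computational Complexity. (1998) 8–12
11. Aaronson, S.: Oracles are subtle but not malicious. In: Conference on Computational Complexity. (2006)
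12. Aaronson, S., Wigderson, A.: Algebrization: A new barrier in complexity theory. ACM Transactions on Computation Theory **1** (2009)
13. Chen, L., Hu, Y., Ren, H.: New algebrization barriers to circuit lower bounds via communication complexity of Missing-String. In: ITCS. (2026) arXiv:2511.14038
14. Heller, H.: On relativized exponential and probabilistic complexity classes. Information and Control **71** (1986) 231–243
15. Kannan, R.: Circuit-size lower bounds and non-reducibility to sparse sets. Information and Control **55** (1982) 40–56
16. Ren, H., Santhanam, R.: A relativization perspective on meta-complexity. In: STACS. (2022) ECCC TR21-089
17. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning **2** (1988) 285–318
18. Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: FOCS. (1987) 118–126
19. Nisan, N.: CREW PRAMs and decision trees. SIAM Journal on Computing **20** (1991) 999–1007
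20. Goldreich, O., Goldwasser, S., Ron, D.: On the possibilities and limitations of pseudodeterministic algorithms. In: ITCS. (2013)
21. Razborov, A., Rudich, S.: Natural proofs. Journal of Computer and System Sciences **55** (1997) 24–35
22. Bennett, C., Bernstein, E., Brassard, G., Vazirani, U.: Strengths and weaknesses of quantum computing. SIAM Journal on Computing **26** (1997) 1510–1523
23. Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: Quantum lower bounds by polynomials. Journal of the ACM **48** (2001) 778–797
24. Fallenstein, B., Taylor, J., Christiano, P.: Reflective oracles: A foundation for classical game theory. arXiv:1508.04145 (2015)
25. Leike, J., Taylor, J., Fallenstein, B.: A formal solution to the grain of truth problem. In: UAI. (2016) arXiv:1609.05058
26. Littlestone, N., Warmuth, M.: The weighted majority algorithm. Information and Computation **108** (1994) 212–261
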